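# Minimum Norm Partitions in Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** A partition of an edge-weighted graph into $k$ nonempty parts determines a vector of $k$ boundary weights. We give a randomized polynomial time algorithm that minimizes any monotone symmetric norm of this vector within a factor of $O(\log^8 k)$, where $k$ is part of the input. The ratio does not depend on the size of the graph, and one list of partitions serves all norms. The main tool is a compactly described family of trees: for every set of $c$ edges of a connected $n$-vertex multigraph, some member preserves all cuts contained in that set within a factor polylogarithmic in $c\log n$. This tool also gives a randomized $O(\log^7 \mathrm{opt})$-approximation for minimum bisection in unweighted graphs. Finally, we show that a constant ratio for the $\ell_p$ norm, for any fixed $p>1$, would give a constant ratio for uniform sparsest cut.

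## 1. Introduction

Let $G=(V,E)$ be an undirected graph with $n$ vertices, $m$ edges and nonnegative rational edge weights. For disjoint $X,Y\subseteq V$, let $d(X,Y)$ be the weight of the edges joining $X$ to $Y$, and put $d(X)=d(X,V-X)$. A *$k$-partition* $\mathcal P$ divides $V$ into exactly $k$ nonempty parts. We write $top_\ell(\mathcal P)$ for the sum of the $\ell$ largest values $d(X)$, $X\in\mathcal P$, and $cost(\mathcal P)$ for the sum of all of them.

Nagamochi and Kamidoi [10] showed that the tree of extreme sets suffices to find $k$ disjoint sets of least total boundary under a common bound on each boundary. If the sets must cover $V$, the leftover vertices can be added to one set. This at most doubles the total, but it may multiply the boundary of that set by about $k$. We ask how well the boundaries of all parts can be controlled together.

**Minimum Norm Partition Problem**

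**Input:** An edge-weighted graph $G$, an integer $k\in[2,n]$, and an oracle for a monotone symmetric norm $\|\cdot\|$ on $\mathbb R^k$.

**Feasible solution:** A $k$-partition $\{V_1,\dots,V_k\}$.

**Goal:** Minimize $\|(d(V_1),\dots,d(V_k))\|$.

Say that $\mathcal Q$ *$\alpha$-covers* $\mathcal P$ if $top_\ell(\mathcal Q)\le\alpha\, top_\ell(\mathcal P)$ for all $\ell\in[1,k]$. By Ky Fan's dominance theorem, $\mathcal Q$ is then within a factor $\alpha$ of $\mathcal P$ in every monotone symmetric norm. Our main result is as follows.

**[Theorem 1]** Given $G$ and $k$, a randomized polynomial time algorithm outputs a list of $k$-partitions such that, with high probability, every $k$-partition of $G$ is $O(\log^8k)$-covered by a member of the list. ◇

Dynamic programming on a single tree cut sparsifier gives a ratio polylogarithmic in $n$. The difficulty is to remove $n$ from the ratio. We do so by letting the dynamic program choose the tree together with the partition (Theorem 8). Section 4 compares the consequences with earlier work.

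## 2. Preliminaries

Logarithms have base 2, and $x^+=\max\{x,0\}$. A *multigraph* is connected, has at least two vertices, and has explicitly listed edges of weight 1. Randomized subroutines are run with a sufficiently small inverse polynomial error probability, which we do not mention again.

**a) Trees that approximate cuts**

A *tree for* a multigraph $H$ is a tree $T$ with leaf set $V(H)$. Each edge of $T$ has weight $d_H(X)$, where $X$ is the set of leaves on one side of it. An *extension* of $S\subseteq V(H)$ is a set of nodes of $T$ whose leaves are exactly $S$. Let $\tau_T(S)$ be the least weight of the tree edges leaving an extension of $S$. Every edge of $H$ leaving $S$ is counted in the weight of one of these tree edges, so
$$d_H(S)\le\tau_T(S)=\tau_T(V(H)-S).$$

We use a weak form of the theorem of Räcke and Shah, whose tree is a hierarchical decomposition in the sense of [12].

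**[Lemma 2]** [14] For an $n$-vertex multigraph, one can find in polynomial time a rooted tree $T$ of height $O(\log n)$ with $\tau_T(S)\le\gamma\, d(S)$ for all $S$, where $\gamma=O(\log^2n)$. ◇

In a laminar family, the *children* of a set are the maximal members properly contained in it.

**[Lemma 3]** Given a multigraph $G$ and an integer $c\ge1$, put $B=\lceil\gamma c\rceil$. One can find in polynomial time a laminar family $\mathcal C$ of height $h=O(\log n)$ that contains $V$ and all singletons, and in which every nonsingleton $C$ satisfies the following.

(i) $d(C)\le B$.

(ii) If $d(S)\le c$, then one of $S$ and $V-S$ contains all but at most $B$ children of $C$, including every child $C'$ with $d(C')>B$.

**Proof.** Take the tree of Lemma 2 and suppress nodes with one child. Among the leaf sets of its rooted subtrees, keep the singletons and the sets $C$ with $d(C)\le B$. This gives (i).

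An optimal extension of $S$ cuts at most $B$ tree edges, and none of weight above $B$. On the path from a child $C'$ up to $C$, all edges except the first have weight above $B$. So $C'$ lies entirely on the side of the node $C$, unless its own edge or an edge below it is cut. These edge sets are disjoint for different children. A child with $d(C')>B$ is a singleton whose edge is not cut. ◇

**b) Linked sets**

For $\rho\ge1$, a nonempty set $X\subsetneq V$ is *$\rho$-linked* if
$$\min\{d(Y,V-X),\ d(X-Y,V-X)\}\le\rho\, d(Y,X-Y)\quad\text{for all }Y\subseteq X.$$
Singletons are linked. Since multigraphs are connected, every linked set induces a connected subgraph.

**[Lemma 4]** [6] A nonempty set $X\subsetneq V$ of a multigraph with $d(X)\le z$ can be partitioned in polynomial time into $O(\log^{3/2}2z)$-linked sets whose boundaries sum to at most $2d(X)$. ◇

We call these sets the *pieces* of $X$. There are at most $2d(X)$ of them.

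For a partition $\mathcal X$ of a set $X\subseteq V$, form $\Gamma(X,\mathcal X)$ by contracting each member of $\mathcal X$ and, if $X\neq V$, contracting $V-X$ to a vertex $o$. A set $Y$ *follows* $S$ if $d(Y\cap S,V-Y)>d(Y-S,V-Y)$. The *image* $S_\Gamma$ of $S$ consists of the members of $\mathcal X$ that follow $S$, together with $o$ if $X$ follows $S$. Put $\iota_S(X)=d(X\cap S,X-S)$.

**[Lemma 5]** If $X$ is $V$ or is $\rho$-linked, and all members of $\mathcal X$ are $\rho$-linked, then $d_\Gamma(S_\Gamma)\le3\rho\,\iota_S(X)$.

**Proof.** Call an edge leaving $Y$ *stray for* $Y$ if its end in $Y$ is outside $S$ although $Y$ follows $S$, or inside $S$ although $Y$ does not. A $\rho$-linked set $Y$ has at most $\rho\,\iota_S(Y)$ stray edges.

Consider an edge leaving $S_\Gamma$. If it joins two members of $\mathcal X$, then it leaves $S$ or is stray for one of them. If it joins a member $Y$ to $o$, then it is stray for $Y$ or for $X$. The bound follows from $\sum_{Y\in\mathcal X}\iota_S(Y)\le\iota_S(X)$. ◇

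For $Y\in\mathcal X$, we *glue* a tree for $\Gamma(Y,\mathcal Y)$ to a tree for $\Gamma(X,\mathcal X)$ by identifying the leaf $o$ of the former with the leaf $Y$ of the latter. All edge weights remain correct, and the two images of $S$ agree at the identified node. Hence, if $T$ is glued together from trees $T_\Gamma$,
$$\tau_T(S)\le\sum_\Gamma\tau_{T_\Gamma}(S_\Gamma).\tag{1}$$

## 3. Algorithm

**a) A tree for small sets**

The next lemma combines an exchange argument in the style of Räcke [12] with a spreading relaxation of the kind used in [2]. A loss of $O(\log s)$ in rounding such relaxations is known (see [1]). We give a short proof, using the Mazur map, of the weighted form that we need.

**[Lemma 6]** Given a multigraph $H$ and $s\ge2$, one can find in polynomial time a tree $T$ for $H$ with $\tau_T(S)=O(\log^3s)\,d(S)$ whenever $|S|\le s$.

**Proof.** We maintain a partition of $V(H)$ into *groups* of at most $2s$ vertices, starting with singletons. Let $\mu(v)$ be the number of edges joining $v$ to other groups. If $\mu=0$, stop. Otherwise solve the following linear program, where $x\ge0$ and $z$ is a pseudometric on $V(H)$:
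$$\min\sum_{uv\in E(H)}z_{uv}\quad\text{s.t.}\quad\sum_v\mu(v)x_v=1,\quad|x_u-x_v|\le z_{uv},\quad\sum_v(x_u-z_{uv})^+\le s\,x_u .$$
Let $\zeta$ be its value. Scaling the indicator vector and the cut metric of $S$ shows that $\zeta\,\mu(S)\le d(S)$ whenever $|S|\le s$.

Define a vector $a(v)$ by $a_u(v)=(x_v-3z_{uv})^+$. If $a_u(v)>0$, then $z_{uv}<x_v/3$ and $z_{uv}<x_u/2$. By the last constraint, each vector $a(v)$ has at most $3s/2$ nonzero entries, and each function $a_u(\cdot)$ is nonzero on at most $2s$ vertices. Also $a_v(v)=x_v$ and $|a_u(v)-a_u(v')|\le4z_{vv'}$. With $p=\lceil\log3s\rceil$, we get
$$\|a(v)\|_p\ge x_v,\qquad\|a(v)-a(v')\|_p\le8z_{vv'}.$$

Put $\psi_u(v)=a_u(v)^p/\|a(v)\|_p^{p-1}$, with $\psi(v)=0$ if $a(v)=0$. By Hölder's inequality, the derivative of the map $a\mapsto\psi$ has norm at most $p+(p-1)$ from $\ell_p$ to $\ell_1$. Therefore
$$\|\psi(v)\|_1\ge x_v,\qquad\|\psi(v)-\psi(v')\|_1\le16p\,z_{vv'}.$$
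The level sets $Y_{u,\theta}=\{v:\psi_u(v)>\theta\}$, $\theta\ge0$, have at most $2s$ vertices, and
$$\sum_u\int_0^\infty d(Y_{u,\theta})\,d\theta\le16p\,\zeta,\qquad\sum_u\int_0^\infty\mu(Y_{u,\theta})\,d\theta\ge1.$$
So one of these polynomially many sets satisfies $\mu(Y)>0$ and $d(Y)\le16p\,\zeta\,\mu(Y)$.

If some level set $Y$ has $\mu(Y)>3d(Y)$, remove its vertices from their groups, make $Y$ a group, and repeat. At least $(\mu(Y)-d(Y))/2>d(Y)$ edges cease to join different groups, and at most $d(Y)$ begin to. So the process stops within $|E(H)|$ steps. At the end $\mu=0$ or $\zeta\ge1/(48p)$. Thus for $|S|\le s$,
$$\sum_{\text{groups }A}d(S\cap A)\le d(S)+\mu(S)\le(48p+1)\,d(S).$$

If there is only one group, apply Lemma 2 to $H$. Otherwise, for each group $A$, apply Lemma 2 to $H$ with $V(H)-A$ contracted to $o$, and identify all the leaves $o$. An extension avoiding this common node gives $\tau_T(S)\le O(\log^2s)\sum_Ad(S\cap A)$. ◇

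**[Lemma 7]** Let the vertices of a multigraph $H$ be partitioned into classes whose boundaries sum to at most $N\ge2$. One can find in polynomial time a tree $T$ for $H$ with $\tau_T(S)=O(\log^{9/2}N)\,d(S)$ for every $S$ such that
$$\min\{|L\cap S|,|L-S|\}\le N\quad\text{for all classes }L.$$

**Proof.** For one class, use Lemma 6. Otherwise let $\mathcal Z$ consist of the pieces of all classes. These are at most $2N$ sets, each $\rho$-linked with $\rho=O(\log^{3/2}N)$.

Apply Lemma 2 to $\Gamma(V(H),\mathcal Z)$. For each nonsingleton $Z\in\mathcal Z$, apply Lemma 6 with $s=N+1$ to $\Gamma(Z,\{\{v\}:v\in Z\})$. In this graph, the image of $S$ or its complement has at most $N+1$ vertices. Glue the trees. By (1) and Lemma 5,
$$\tau_T(S)\le O(\log^2N)\,\rho\,d(S)+O(\log^3N)\,\rho\sum_Z\iota_S(Z),$$
and $\sum_Z\iota_S(Z)\le d(S)$. ◇

**b) A system of trees for small cuts**

A *tree system* for $G$ is an acyclic collection of *states*. Each state carries a set $X\subseteq V$ with $|X|\ge2$, and the initial state carries $V$. Each state has a nonempty list of *options*. An option consists of:

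- a partition $\mathcal X$ of $X$;
- a tree for $\Gamma(X,\mathcal X)$;
- for each nonsingleton $Y\in\mathcal X$, a successor state carrying $Y$.

We *generate* a tree for $G$ by choosing an option of the initial state, continuing in all its successors, and gluing. A system of polynomial size can generate exponentially many trees.

**[Theorem 8]** Given a multigraph $G$ and an integer $c\ge1$, put $\Lambda=\log(2c\log2n)$. One can construct in polynomial time a tree system with the following property. For every set $F$ of at most $c$ edges, it generates a tree $T$ such that
$$d(S)\le\tau_T(S)\le q\,d(S),\qquad q=O(\Lambda^7),$$
for all sets $S$ whose leaving edges belong to $F$. ◇

In a fixed hierarchy, a cut edge may be charged at each of $\log n$ levels. We instead cover the hierarchy by paths that are heavy with respect to $F$, in the sense of Sleator and Tarjan [16], and rebuild each path by Lemma 7. An edge is then charged only $O(\log c)$ times. As $F$ is unknown, every path is offered as an option.

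**Proof.** We may assume $c\le m$. Take $\mathcal C$, $B$ and $h$ from Lemma 3.

*States.* A state of *generation* $g$ is a tuple $(X;C_0,\dots,C_g)$, where $V=C_0\supsetneq\dots\supsetneq C_g\supseteq X$ and all $C_i\in\mathcal C$. The initial state is $(V;V)$. For each state with $g\le\log c$, and each $C\in\mathcal C$ with $C\subsetneq C_g$ that meets $X$, compute the pieces of $X\cap C$ once. Every nonsingleton piece $Y$ gives a state $(Y;C_0,\dots,C_g,C)$.

States with the same chain carry disjoint sets. A chain consists of a member of $\mathcal C$ and some of its ancestors. Hence there are at most $n\cdot2n\cdot2^h=n^{O(1)}$ states.

For nonsingleton $C$, we have $d(X\cap C)\le d(X)+B$. Induction gives $d(X)\le(2^{g+1}-2)B$ in generation $g$. Thus, for $g\le\log c$,
$$d(X)+2B\le2cB.\tag{2}$$
In particular, $X\cap C$ has at most $4cB$ pieces, and all are $\rho$-linked with $\rho=O(\Lambda^{3/2})$.

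*Options.* Every state has the *star option*, in which $\mathcal X$ consists of singletons and the tree is a star.

If $g\le\log c$, there is also an option for each nonsingleton $D\in\mathcal C$ with $D\subseteq C_g$. Let $C_g=D_0\supsetneq\dots\supsetneq D_r=D$ be the path to $D$ in $\mathcal C$. The *side children* of $D_i$ are its children other than $D_{i+1}$; for $i=r$ they are all its children. The side children along the path partition $C_g$. Let $\mathcal X$ consist of the pieces of the nonempty sets $X\cap C$ over all side children $C$, with the successor states defined above.

In $\Gamma(X,\mathcal X)$, make one class from the pieces in the side children of each $D_i$, omitting empty classes. Make $\{o\}$ a further class if $o$ is present. By (2), each of these at most $h+2$ classes has boundary at most $2cB$. The tree of the option is given by Lemma 7 with $N=4cB^2(h+2)$. Note that $\log N=O(\Lambda)$.

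Let $d(S)\le c$. A piece contained in $S$ follows $S$, and a piece disjoint from $S$ does not. By Lemma 3(ii), all but at most $B\cdot4cB$ members of each class lie on one side of $S_\Gamma$. Lemmas 7 and 5 therefore give
$$\tau_{T_\Gamma}(S_\Gamma)=O(\Lambda^{9/2})\,\rho\,\iota_S(X)=O(\Lambda^6)\,\iota_S(X).\tag{3}$$

*The choice for $F$.* Let $F[X]$ be the set of edges of $F$ with both ends in $X$. If $F[X]=\emptyset$, choose the star option. Otherwise start at $C_g$, and move to a child containing more than half of $F[X]$ for as long as there is one. Choose the option of the set $D$ where this walk stops.

Every side child contains at most half of $F[X]$. So a visited state of generation $g$ has $|F[X]|\le c/2^g$. If $F[X]\ne\emptyset$, then $g\le\log c$, and the required option exists.

Suppose that all edges leaving $S$ belong to $F$. If $F[X]=\emptyset$, then the connected set $X$ lies on one side of $S$, and its star contributes 0 to (1). The visited states of one generation carry disjoint sets, so their values $\iota_S(X)$ sum to at most $d(S)$. Summing (3) over at most $1+\log c$ generations proves the theorem. ◇

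**c) Choosing a tree and a partition**

Guessing thresholds for the values $top_\ell$ is a standard device in norm minimization [3]. A final merging of small parts is also used in [2].

**[Lemma 9]** Given a multigraph $G$ and integers $k$ and $c$, one can compute in polynomial time a list of $k$-partitions that $O(\Lambda^7\log k)$-covers every $k$-partition cutting at most $c$ edges.

**Proof.** Fix such a partition $\mathcal P$, and put $t_\ell=top_\ell(\mathcal P)$ and $J=\lfloor\log k\rfloor$. For $0\le j\le J$, let $\beta_j$ be the least integer power of 2 with $\beta_j\ge t_{2^j}/2^j$. Then $1\le\beta_0<2c$ and $\beta_{j+1}\in\{\beta_j,\beta_j/2\}$. We try all $O(k\log2c)$ such sequences. Define
$$\varphi(x)=\frac{x}{2^J\beta_J}+\sum_{j=0}^J\frac{(x-\beta_j)^+}{2^j\beta_j}.$$
Only the $2^j$ largest boundaries can exceed $\beta_j$, and $t_k\le2t_{2^J}$. So $\sum_{X\in\mathcal P}\varphi(d(X))\le J+3$.

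A *packing* in a tree is a family of at least $k$ node-disjoint subtrees that cover all leaves, each containing a leaf. Its value is $\sum_K\varphi(x_K/q)$, where $x_K$ is the weight of the tree edges leaving the subtree $K$.

Let $T$ be the tree of Theorem 8 for the edges cut by $\mathcal P$. For each part, take an inclusionwise minimal optimal extension. These extensions are disjoint: if two met, then their differences would again be extensions, and would both be optimal by posimodularity of the cut function. Split each extension into its connected components and discard those without leaves. Since $\varphi$ is convex and increasing with $\varphi(0)=0$, it is superadditive. We obtain a packing of value at most $J+3$ in which all $x_K\le qc$.

A packing of least value with all $x_K\le qc$, over all generated trees, can be found by dynamic programming. Root the tree of each option at $o$; for the initial state, root it at a node subdividing an edge. For a node $v$, tabulate the least value of the finished subtrees below $v$, indexed by:

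- the number of finished subtrees;
- whether $v$ belongs to an unfinished subtree;
- if so, the weight leaving that subtree so far, and whether it contains a vertex of $G$.

The weights are integers at most $qc$, so the tables have polynomial size. Children are added one at a time, and the edge to a child either joins two unfinished subtrees or is cut. The table of a state is the entrywise minimum of the tables of its options. This is correct because the choices in different successors of an option are independent.

The leaf sets of the packing found form a partition $\mathcal Q'$ with at least $k$ parts and $\sum_{X\in\mathcal Q'}\varphi(d(X)/q)\le J+3$. Each term of $\varphi$ is nonnegative, and $2^j\beta_j<2t_{2^j}$. Hence
$$top_{2^j}(\mathcal Q')\le2q(J+4)\,t_{2^j},\qquad cost(\mathcal Q')\le2q(J+3)\,t_k.$$
Rounding $\ell$ down to a power of 2 gives $top_\ell(\mathcal Q')\le4q(J+4)t_\ell$ for all $\ell\le k$.

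While there are more than $k$ parts, unite the two of least boundary. The cost never increases, so each united part has boundary at most $2\,cost(\mathcal Q')/k$. The resulting $k$-partition $\mathcal Q$ satisfies
$$top_\ell(\mathcal Q)\le top_\ell(\mathcal Q')+\frac{2\ell}{k}\,cost(\mathcal Q')=O(q\log k)\,t_\ell,$$
since $\ell t_k/k\le t_\ell$. ◇

**d) Very small $k$**

The quantity $\Lambda$ contains a term $\log\log n$. When this term dominates, we can afford exact computation. The next lemma adapts the method of Lokshtanov, Saurabh and Surianarayanan [9] and of Chandrasekaran and Wang [4]. We include a proof because we need the whole boundary vector.

**[Lemma 10]** Given a multigraph $G$, a spanning tree $T_0$, and integers $k,c,\kappa\ge1$, one can compute a list of $k$-partitions in randomized time $(kc\kappa\log2n)^{O(k+\kappa)}m^{O(1)}$ with the following property. For every $k$-partition cutting at most $c$ edges of $G$ and at most $\kappa$ edges of $T_0$, the list contains one with the same boundary vector.

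**Proof.** View such a partition as a colouring $\chi$, and take $\mathcal C$ and $B$ from Lemma 3. Call a vertex *heavy* if its degree exceeds $B$ and it is a child of the set $C$ under consideration.

Every nonsingleton $C\in\mathcal C$ has a *main colour*: all heavy vertices have this colour, and all but $kB$ children are entirely of this colour. To see this, apply Lemma 3(ii) to each colour class $S$. If the distinguished side is $S$ for some class, take its colour. Otherwise $C$ has at most $kB$ children and none is heavy, so any colour will do.

Let $W(C)$ be the set of vertices of $C$ with a neighbour outside $C$, so that $|W(C)|\le B$. The *record* of a colouring of $C$ consists of:

- its restriction to $W(C)$;
- the set of colours used;
- for each colour, the number of bichromatic edges inside $C$ with an end of that colour.

We store records whose numbers are at most $c$, each with a colouring that realizes it. For singletons we store all $k$ records. We now show how to obtain the record of $\chi$ on $C$ from its records on the children.

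Let $U$ be the union of the sets $W(C')$ over the children $C'$. Form $T_U$ from the minimal subtree of $T_0$ containing $U$ by suppressing the degree-2 nodes outside $U$. At most $\kappa$ edges of $T_U$ represent paths with a bichromatic edge. Call them *critical*. Deleting them leaves at most $\kappa+1$ monochromatic *zones*.

Nodes outside $U$ have degree at least 3 in $T_U$, so a zone with $a$ vertices of $U$ has at most $2a+\kappa$ nodes. At most $kB^2$ vertices of $U$ lack the main colour. Hence every zone with more than $M=2kB^2+\kappa$ nodes has the main colour. Call such a zone *large*, and the others *small*.

Two nonheavy vertices of $U$ *interact* if they lie in the same child or are adjacent. Each interacts with at most $2B$ others. Put $R=4B(\kappa+1)M^2$. One trial runs as follows.

1. Guess the main colour. Delete each edge of $T_U$ independently with probability $1/R$, leaving *fragments*.
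2. Give the main colour to the heavy vertices and to all fragments with more than $M$ nodes. The other vertices of $U$ are *free*. Abandon the trial if the free vertices of $W(C)$ meet more than $\kappa+1$ fragments.
3. Divide the free vertices into *bundles*, the equivalence classes generated by interacting and by sharing a fragment. For a bundle meeting at most $\kappa+1$ fragments, allow all colourings that are constant on fragments. For any other bundle, allow only the main colour.
4. Compute all records of $C$ that arise from allowed colourings and matching stored records of the children.

Each child, and each edge between children, meets at most one bundle. So Step 4 can process the bundles one at a time, each with its children and edges, and then the remaining children and edges. It keeps at most $k^{\kappa+1}2^k(c+1)^k$ partial records.

Call the trial *good* if the guess is right, all critical edges are deleted, and the following edges survive:

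- all edges inside small zones;
- for each vertex of a large zone that lies in $W(C)$ or interacts with a vertex of a small zone, the edges of a fixed $(M+1)$-node subtree of its zone containing it.

At most $R$ edges must survive, so a trial is good with probability at least $R^{-\kappa}/(4k)$.

In a good trial, each small zone is a fragment, and Step 2 colours vertices correctly. The free vertices of $W(C)$ lie in small zones, so the trial is not abandoned. A bundle meeting a small zone lies entirely in small zones, and all other bundles have the main colour under $\chi$. Thus $\chi$ is allowed on every bundle, and its record is produced.

We run $O(kR^\kappa n\log2n)$ trials for each $C$. A union bound over all $C$ and all $k^n$ colourings shows that every required record is found with high probability. The records of $V$ that use all colours give the list. ◇

**e) Proof of Theorem 1**

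We reduce weighted graphs to multigraphs along the lines of [4, 9]. We use Karger's sampling theorem [8]: if edges are kept independently and every cut has expected size at least $\lambda=\Theta(\log n)$, with a sufficiently large constant, then with high probability every cut has between $1/2$ and $3/2$ times its expected size.

If the edges of positive weight leave at least $k$ components, a partition of cost 0 covers everything. Otherwise we run the following algorithm.

**Algorithm** PARTITIONS$(G,k)$

**Input:** An edge-weighted graph $G$ and an integer $k\in[2,n]$.

**Output:** A list of $k$-partitions.

For each integer power $b$ of 2 that lies in $[w(e),2m\,w(e)]$ for some edge $e$ of positive weight:

1. Contract the edges of weight above $b$, keeping parallel edges. Skip this $b$ if fewer than $k$ vertices remain.
2. Starting from one block, repeatedly split a block along a cut of weight below $b/k$ in its induced subgraph. If $k$ blocks arise, output them and go to the next $b$.
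3. Connect the blocks in a path by new edges of weight $b/k$.
4. Put $\sigma=\lambda k/b$. Replace each edge $e$ by $\lfloor\sigma w(e)\rfloor$ unit edges, and add one more with probability equal to the fractional part of $\sigma w(e)$. Call the result $\tilde G$, and put $c=2k^2\lambda$.
5. If $k>(\log n)^{1/3}$,   output the list of Lemma 9 for $\tilde G$.
6. Otherwise find $\lfloor\lambda/4\rfloor$ edge-disjoint spanning trees of $\tilde G$. For each, output the list of Lemma 10 with $\kappa=\lceil c/\lfloor\lambda/4\rfloor\rceil=O(k^2)$.

After Step 3, every cut has weight at least $b/k$. So Karger's theorem applies, and $\tilde G$ is $\lambda/2$-edge-connected. The trees of Step 6 exist by the Nash-Williams–Tutte theorem and can be found by matroid union.

The multigraph $\tilde G$ has polynomially many edges. Step 6 takes time $\exp(O(k^2\log\log n))$ times a polynomial, which is polynomial for $k\le(\log n)^{1/3}$.

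Now fix a $k$-partition $\mathcal P$. By considering the heaviest edge it cuts, we see that some value tried satisfies $top_1(\mathcal P)\le b<2\,top_1(\mathcal P)$. For this value, Step 1 preserves $\mathcal P$. If Step 2 gives an output, its cost is below $2b$, so it 4-covers $\mathcal P$.

Otherwise Step 3 adds total weight at most $b$, which multiplies each $top_\ell(\mathcal P)$ by at most 5. Then $\mathcal P$ cuts weight at most $kb/2+b\le kb$, and hence at most $c$ edges of $\tilde G$. A partition that $\alpha$-covers $\mathcal P$ in $\tilde G$ will $15\alpha$-cover it in $G$.

In Step 5 we have $\Lambda=O(\log k)$, so $\alpha=O(\log^8k)$. In Step 6 one of the trees contains at most $\kappa$ cut edges, so $\alpha=1$. ◇

## 4. Applications

### 4.1 Minimum Norm $k$-Way Cut

The $\ell_1$ norm gives the minimum $k$-way cut problem, which has $2(1-1/k)$-approximation algorithms [10, 15]. These imply ratios $O(k^{1-1/p})$ for the $\ell_p$ norm and $O(k)$ for a general norm. We know of no better published bounds in terms of $k$ for polynomial time algorithms.

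Chandrasekaran and Wang [4] gave approximation schemes for the $\ell_p$ norms whose running time is exponential in $k$. They asked whether the polynomial time ratio for $\ell_\infty$ can be improved. With $k$ prescribed terminals, they showed that a ratio of $k^{1-1/p-\varepsilon}$ is unattainable under the Small-Set Expansion Hypothesis [5]. So the freedom to choose the terminals is essential for the next result.

**[Theorem 11]** The minimum norm partition problem has a randomized polynomial time $O(\log^8k)$-approximation algorithm.

**Proof.** Return the best member of the list in Theorem 1. ◇

The list cannot be replaced by one partition. Identify the centre of a star having $k-1$ unit edges with an end of a path having $k-1$ edges of weight $\lceil\sqrt k\rceil$. Every $k$-partition cuts at least half the edges of the star or of the path. It therefore loses $\Omega(\sqrt k)$ in $\ell_\infty$ or in $\ell_1$.

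We next give evidence that the constant ratio for $p=1$ extends to no larger $p$. In a weighted graph with $\nu$ vertices, the *sparsity* of $S$ is $\nu\,d(S)/(|S|(\nu-|S|))$. The uniform sparsest cut problem asks to minimize it.

**[Theorem 12]** Fix $p\in(1,\infty]$ and $C\ge1$. A polynomial time $C$-approximation for the $\ell_p$ norm yields a polynomial time $O(C\log2C)$-approximation for uniform sparsest cut.

**Proof.** Let $r$ be the least positive integer with $2^{r-1}>C(r+2)$, and put $D=2^r=O(C\log2C)$. Let $H$ be an instance with $\nu$ vertices and positive optimum. By trying polynomially many scalings, we may assume that its optimum lies in $(1/2,1]$. Lower all weights above $D\nu$ to $D\nu$. This does not affect which cuts have sparsity below $D$. Guess the size of an optimal set $S$ with $|S|\le\nu/2$; it satisfies $d(S)\le|S|$.

Put $\Delta=rD\nu^2+D+1$, and choose a polynomially bounded integer $L$ with $L^{1-1/p}\ge\Delta$. Let $\Pi$ be the Cartesian product of $r$ copies of $H$ and a complete graph on $L$ vertices with edge weights $D/L$. Every cut of this complete graph has sparsity $D$. Add an apex joined to every vertex of $\Pi$ by a unit edge. Put $t=|S|^rL\le2^{-r}|V(\Pi)|$ and $k=t+1$.

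The set $S^r\times[L]$ has boundary at most $rt$ in $\Pi$, and all vertices except the apex have degree at most $\Delta$. Splitting this set off as singletons gives a $k$-partition of norm at most
$$(r+1)t+t^{1/p}\Delta\le(r+2)t.$$

Let $U$ be the complement of the part containing the apex in a $C$-approximate solution. Then $|U|\ge t$ and $|U|+d_\Pi(U)<Dt/2$. Hence $|U|\le|V(\Pi)|/2$ and $d_\Pi(U)<D|U|/2$, so $U$ has sparsity below $D$ in $\Pi$.

Suppose that every proper cut induced by $U$ on an axis-parallel fibre had sparsity at least $D$. For the indicator $f$ of $U$, the Efron–Stein inequality would give
$$\frac{d_\Pi(U)}{|V(\Pi)|}\ge D\sum_{i=1}^{r+1}\mathbb E[\operatorname{Var}_if]\ge D\operatorname{Var}f,$$
a contradiction. So some fibre carries a cut of sparsity below $D$. This fibre is a copy of $H$, and the cut is a $2D$-approximation. ◇

A recent preprint [11] states that uniform sparsest cut is NP-hard to approximate within every constant. Given that result, the same holds for the $\ell_p$ norm partition problem for every fixed $p>1$. We have not tried to optimize the exponent 8 in Theorem 11.

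### 4.2 Minimum Cost $(k,b)$-Partitions

Nagamochi and Kamidoi [10] define a *$(k,b)$-partition* as a $k$-partition with all boundaries at most $b$, and solve the minimum cost problem for its subpartition relaxation. For partitions, even feasibility is NP-hard [4]. Theorem 1 approximates the bound and the cost simultaneously.

**[Theorem 13]** If $G$ has a $(k,b)$-partition of cost $W$, then one can find in randomized polynomial time a $(k,\alpha b)$-partition of cost at most $\alpha W$, where $\alpha=O(\log^8k)$.

**Proof.** Let $\alpha$ be the factor in Theorem 1. Among the listed partitions with $top_1\le\alpha b$, return one of least cost. ◇

### 4.3 Minimum Bisection

The minimum bisection problem asks for a set of exactly $\lfloor n/2\rfloor$ vertices with least boundary. Räcke [13] gave an $O(\log n)$-approximation. Anand, Lee, Li and Saranurak [1] obtained ratios logarithmic in the size of the optimal cut for sparsest cut, and for small-set expansion with a relaxed size bound. Theorem 8 allows the size to be kept exact.

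**[Theorem 14]** In an unweighted graph with minimum bisection value $\mathrm{opt}$, an $O(\log^7(\mathrm{opt}+2))$-approximate bisection can be found in randomized polynomial time.

**Proof.** Try each value $c$ for $\mathrm{opt}$. If $c\le(\log n)^{1/3}$, the exact $2^{O(c\log c)}n^{O(1)}$ time algorithm of [7] runs in polynomial time.

Otherwise $\Lambda=O(\log(c+2))$. Build the system of Theorem 8 for each nontrivial component. For each size $j$, minimize $\tau_T(S)$ over all generated trees $T$ and all sets $S$ of size $j$. This is a dynamic program as in Lemma 9, indexed by the side of the current node and the number of chosen vertices below it. Combine the components by a knapsack computation on the sizes. Taking $F$ to be the edges of an optimal bisection gives the bound. ◇
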